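# FedCert: Federated Bilevel Optimization without Lipschitz Outer Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for nonconvex federated bilevel optimization, starting with that of FedNest, require the outer objective to have a bounded gradient. This rules out even the squared loss. We remove the requirement and determine what its removal costs. Our algorithm, FedCert, communicates only vectors and allows arbitrary client heterogeneity. For a merely smooth outer objective, it reaches expected squared hypergradient norm $\epsilon$ with $O(\kappa^{9/2}\epsilon^{-3/2})$ rounds and $O(\kappa^{10}\epsilon^{-7/2})$ samples in total, where $\kappa$ is the inner condition number. A lower bound for all randomized algorithms shows that the sample count is optimal, and that the round count is optimal up to $\sqrt\kappa$. If the outer loss is bounded below, the costs fall to $O(\kappa^{7/2}\epsilon^{-1})$ rounds and an optimal $O(\kappa^7\epsilon^{-2})$ samples.

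## 1 Introduction

Federated learning (FL) trains a model on data that stay with $m$ clients. Tasks such as hyperparameter tuning and representation learning are nested: an outer loss is evaluated at the solution of an inner training problem, and both are spread over the clients. Tarzanagh et al. (2022) introduced FedNest for this setting. Their main theorem and its bilevel corollary give an $\epsilon$-stationary point after $O(\kappa^5\epsilon^{-2})$ epochs of $\tilde O(\kappa^4)$ rounds each, with no restriction on heterogeneity.

That theorem assumes that every outer function is Lipschitz continuous, and later improvements keep some form of this assumption. It fails for squared losses, for ridge penalties, and for every unconstrained strongly concave minimax problem. It is also central to the proofs, since without it the hypergradient need not be Lipschitz and its estimators need not have bounded variance.

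**Contributions:** We prove a convergence theorem without this assumption, and show that its sample complexity cannot be improved.

- **No bound on the outer gradient.** FedCert needs smoothness, inner strong convexity and a finite initial gap. The variance of the stochastic gradients may grow quadratically (Theorem 3.1, Corollary 3.1).
- **A new optimal exponent.** The sample complexity of this class is $\Theta(\kappa^{10}\epsilon^{-7/2})$, and the number of rounds scales as $\epsilon^{-3/2}$ (Theorem 3.2). Thus no algorithm can extend the familiar $\epsilon^{-2}$ rate to it.
- **No penalty for losses bounded below.** For these losses the $\epsilon^{-2}$ rate survives. Here, and under the original assumptions, FedCert improves on FedNest in both rounds and samples (Corollary 3.2).
- **Self-certification.** FedCert tests its own output, so it can run without knowing which case holds (Corollary 3.3).

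| Method | Outer objective | Rounds | Samples per client |
|---|---|---|---|
| FedNest | Lipschitz | $\tilde O(\kappa^9\epsilon^{-2})$ | $\tilde O(\kappa^9\epsilon^{-2})$ |
| SimFBO (Yang et al., 2023) | Lipschitz | $\mathrm{poly}(\kappa)\,\epsilon^{-1}$ | $\mathrm{poly}(\kappa)\,\epsilon^{-2}/m$ |
| **FedCert** | only smooth | $O(\kappa^{9/2}\epsilon^{-3/2})$ | $O(\kappa^{10}\epsilon^{-7/2}/m)$ |
| **Lower bound** | only smooth | $\Omega(\kappa^{4}\epsilon^{-3/2})$ | $\Omega(\kappa^{10}\epsilon^{-7/2}/m)$ |
| **FedCert** | bounded below or Lipschitz | $O(\kappa^{7/2}\epsilon^{-1})$ | $O(\kappa^{7}\epsilon^{-2}/m)$ |
| **Lower bound** | bounded below or Lipschitz | $\Omega(\kappa^{3}\epsilon^{-1})$ | $\Omega(\kappa^{7}\epsilon^{-2}/m)$ |

*Table 1: Cost of reaching $\mathbb E\|\nabla\Phi\|^2\le\epsilon$, with the initial gap and the noise level held fixed.*

## 2 Federated Nested Problems & FedCert

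**Notation.** We write $z=(x,y)$, and subscripts $x,y$ select the blocks of a vector. Norms are Euclidean or operator norms. The letters $c,C$ denote absolute constants.

### 2.1 Preliminaries

The problem is

$$\min_x\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),$$

where $f=\frac1m\sum_i f_i$ and $g=\frac1m\sum_i g_i$. Put $z^*(x)=(x,y^*(x))$. In each round, client $i$ can process $\tau_i\ge1$ independent samples $(\xi,\zeta)$. Let $\bar\tau=(\frac1m\sum_i\tau_i^{-1})^{-1}$.

**Assumption A (Smooth objectives).** For every $i$, the maps $\nabla f_i$, $\nabla g_i$ and $\nabla^2g_i$ are $1$-Lipschitz, and $g_i(x,\cdot)$ is $1/\kappa$-strongly convex.

**Assumption B (Noise).** The samples $\nabla f_i(z;\xi)$, $\nabla g_i(z;\zeta)$ and $\nabla^2g_i(z;\zeta)$ are unbiased. For some $\sigma\ge1$ and $\beta\in\{0,1\}$, the two gradients have variance at most $\sigma^2(1+\beta\|z\|^2)$, and the Hessian has variance at most $\sigma^2$.

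The unit constants are obtained by rescaling $f$ and $g$. The assumptions of Tarzanagh et al. are these with $\beta=0$, together with Lipschitz continuity of every $f_i$.

We start at the origin and fix a finite

$$\Delta\ \ge\ \max\{1,\ \Phi(0)-\inf\Phi,\ \|y^*(0)\|,\ \|\nabla f(0)\|\}.\tag{1}$$

**Example (Squared loss).** Up to scaling, $f=(x-y)^2$ and $g=y^2+\sin(x+y)$ satisfy Assumption A. Here $y^*$ is periodic and nonconstant. Hence $\Phi''=2(1-y^{*\prime})^2-2(x-y^*)y^{*\prime\prime}$ is unbounded.

### 2.2 Key Challenge: An Unbounded Multiplier

The hypergradient involves the multiplier $v^*(x)=[\nabla_y^2g]^{-1}\nabla_yf$, evaluated at $z^*(x)$. Its size controls both the curvature of $\Phi$ and the effect of Hessian noise. Since we cannot bound it globally, we work with the residual

$$Q(z,v)=\big(\nabla_xf(z)-\nabla^2_{xy}g(z)v,\ \ \nabla_yf(z)-\nabla_y^2g(z)v\big).$$

**Lemma 2.1.** Under Assumption A, for all $z=(x,y)$, $v$, $q$ and $x'$,

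$$\|\nabla\Phi(x)-q_x\|\le\kappa\|q_y\|+2\kappa\|q-Q(z,v)\|+2\kappa(1+\|v\|)\|y-y^*(x)\|,\tag{2}$$

$$\|\nabla\Phi(x')-\nabla\Phi(x)\|\le4\kappa^2(1+\|v^*(x)\|)\|x'-x\|.\tag{3}$$

Inequality (2) involves only the algorithm's own $v$. Small residuals therefore certify stationarity, however large $v^*$ is. Inequality (3) needs $v^*$ only at the point from which a step is taken.

### 2.3 Proposed Algorithm: FedCert

For an integer $n$, each client averages $n\tau_i$ fresh samples over $n$ rounds, and the server averages over the clients. This gives four unbiased estimators:

- $\widehat P_n(z)$ estimates $\nabla_yg(z)$.
- $\widehat Q_n(z,v)$ estimates $Q(z,v)$.
- $\widehat H_n(z,u)$ estimates $\nabla_y^2g(z)u$.
- $\widehat J_n(z,z')$ estimates $\nabla_yg(z')-\nabla_yg(z)$. One sample is the $y$-block of $\nabla^2g_i(z+U(z'-z);\zeta)(z'-z)$, with a fresh $U$ uniform on $[0,1]$.

Let $M$ be a large absolute constant. Given $\epsilon\in(0,1]$ and a gradient scale $G\ge1$, set

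$$D=\frac{M\Delta}{\sqrt\epsilon},\quad \alpha=\frac1{M\kappa^3G},\quad \gamma=\frac1{(\kappa G)^2},\quad K=\Big\lceil\frac{M^2\kappa^3G\Delta}{\epsilon}\Big\rceil,\quad n=\Big\lceil\frac{M^2\sigma^2\kappa^4G^2}{m\bar\tau\epsilon}\Big\rceil.$$

Also let $N=\lceil8\sqrt\kappa\rceil$ and $n'=\lceil n/N\rceil$. Let $\Pi$ be the projection onto $\{\|y\|\le2\kappa D\}$.

> **Algorithm 1: FedCert.** Repeat the following trial from scratch until it returns a point.
>
> 1. Set $x^0=0$, $v^0=0$ and $y=0$. Repeat $K$ times: $y\leftarrow\mathrm{Inner}((0,y),\widehat P_n(0,y))$.
> 2. Set $y^0=y$ and $p^0=\widehat P_{nK}(z^0)$.
> 3. For $k=0,\dots,K-1$:
>    - Draw $q^k=\widehat Q_n(z^k,v^k)$.
>    - **Test:** abort if $\sum_{j\le k}(\|q^j_x\|+\kappa\|q^j_y\|)^2>K\epsilon/16$.
>    - Set $x^{k+1}=x^k-\alpha q_x^k$ and $y^{k+1}=\mathrm{Inner}(z^k,p^k)$.
>    - Compute $\tilde v=\mathrm{Solve}\big(v^k,\ v\mapsto\widehat H_{n'}(z^k,v-v^k)-q_y^k\big)$.
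>    - Set $v^{k+1}=\tilde v$ if $\|\tilde v\|\le2\kappa G$, and $v^{k+1}=0$ otherwise.
>    - Set $p^{k+1}=(1-\gamma)\big(p^k+\widehat J_n(z^k,z^{k+1})\big)+\gamma\widehat P_n(z^{k+1})$.
> 4. Return $\hat x$ drawn uniformly from $x^0,\dots,x^{K-1}$.

The test certifies the output through (2). It also keeps the iterates in the ball of radius $D$.

### 2.4 Inner Optimizer

The routine $\mathrm{Solve}(u_0,\widehat\nabla)$ is an accelerated stochastic gradient method in the form of Lan (2012). From $w_0=\bar u_0=u_0$ it computes, for $t=1,\dots,N$,

$$u_t=\tfrac{t-1}{t+1}\bar u_{t-1}+\tfrac2{t+1}w_{t-1},\qquad w_t=w_{t-1}-\tfrac t4\widehat\nabla(u_t),\qquad \bar u_t=\tfrac{t-1}{t+1}\bar u_{t-1}+\tfrac2{t+1}w_t,$$

and returns $\bar u_N$. For $z=(x,y)$ we define

$$\mathrm{Inner}(z,p)=\Pi\,\mathrm{Solve}\big(y,\ u\mapsto p+\widehat J_{n'}(z,(x,u))\big).$$

## 3 Convergence Analysis for FedCert

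The proofs are in Appendices A and B. Define

$$\mathcal X=\{x:\ \|x\|\le D,\ \Phi(x)\le\Phi(0)+\Delta\},\qquad G_{\max}=4\kappa D.$$

Call $G\in[1,G_{\max}]$ *admissible* if $\|\nabla_yf(z^*(x))\|\le G$ on $\mathcal X$. When $\beta=1$, we also require $G=G_{\max}$.

The value $G_{\max}$ is always admissible. Indeed, $y^*$ is $\kappa$-Lipschitz, so $\|x\|\le D$ implies $\|y^*(x)\|\le2\kappa D$ and $\|\nabla f(z^*(x))\|\le\Delta+3\kappa D$.

**Theorem 3.1.** Suppose Assumptions A and B hold and $G$ is admissible. Then FedCert returns $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$. Each trial aborts with probability at most $1/16$. The number of rounds in a trial, and hence the expected total, is

$$O\Big(\frac{\kappa^{7/2}G\Delta}{\epsilon}+\frac{\kappa^7G^3\sigma^2\Delta}{m\bar\tau\,\epsilon^2}\Big).\tag{4}$$

For a deterministic budget, one may stop after $\lceil\log_{16}(32\kappa^2\Delta^2/\epsilon)\rceil$ aborted trials and return $0$, with the same guarantee.

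**Corollary 3.1 (Smooth outer objective).** Under Assumptions A and B alone, FedCert with $G=G_{\max}$ uses in expectation

$$O\Big(\frac{\kappa^{9/2}\Delta^2}{\epsilon^{3/2}}+\frac{\kappa^{10}\sigma^2\Delta^4}{m\bar\tau\,\epsilon^{7/2}}\Big)\ \text{rounds}.$$

**Corollary 3.2 (Bounded below, Lipschitz, minimax).** Let $\beta=0$. Then (4) holds with:

1. $G=2\sqrt\Delta$, if $f\ge\Phi(0)-\Delta$ everywhere. This covers every nonnegative loss once $\Delta\ge\Phi(0)$.
2. $G=\min\{\ell_{f,0},G_{\max}\}$, if $f$ is $\ell_{f,0}$-Lipschitz with $\ell_{f,0}\ge1$.
3. $G=1$, if $g=-f$.

**Corollary 3.3 (Unknown scale).** Let $\beta=0$, and let $G_*$ be the least admissible value. Run trial $s=0,1,\dots$ with $G=\min\{2^s,G_{\max}\}$. The expected number of rounds is (4) with $G=G_*$, and $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\frac\epsilon4(3+\log_2G_*)$.

For Table 1, take all $\tau_i=\lceil\kappa^{7/2}G^2\sigma^2/(m\epsilon)\rceil$, so that the first term of (4) dominates. If $m\le\kappa^{7/2}G^2\sigma^2/\epsilon$, the expected total number of samples is then $O(\kappa^7G^3\sigma^2\Delta/\epsilon^2)$.

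### 3.1 Lower Bounds

We allow any randomized algorithm. To draw a sample, a client names up to two points and receives the values, gradients and full Hessians of both sample functions there. Draws within a round may be adaptive. After each round, everything observed is shared with all parties. This model includes FedNest and FedCert.

**Theorem 3.2.** There is an absolute $c>0$ with the following property. Let $m\ge2$, $\kappa\ge6$, $\sigma,\Delta\ge1$, $\epsilon\le c^2/\Delta$ and $1\le G\le c\kappa\Delta/\sqrt\epsilon$. Consider an algorithm that uses at most $R$ rounds and $S<\infty$ samples in total, where

$$R\le\frac{c\,\kappa^3G\Delta}{\epsilon}\qquad\text{or}\qquad S\le\frac{c\,\kappa^7G^3\sigma^2\Delta}{\epsilon^2}.$$

In sufficiently high dimension, there is an instance satisfying (1) and Assumptions A and B with $\beta=0$ on which $\|\nabla\Phi(\hat x)\|^2\ge4\epsilon$ with probability at least $1/2$. Its outer functions are $G$-Lipschitz. If $G\le\sqrt\Delta$, they also satisfy $f_i\ge\Phi(0)-\Delta$.

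Taking the largest allowed $G$ gives

$$\Omega(\kappa^4\Delta^2\epsilon^{-3/2})\ \text{rounds}\qquad\text{and}\qquad\Omega(\kappa^{10}\sigma^2\Delta^4\epsilon^{-7/2})\ \text{samples}$$

for the class of Corollary 3.1. Smaller values of $G$ match the sample bounds in the first two cases of Corollary 3.2. In particular, the complexity grows as $\ell_{f,0}^3$ until $\ell_{f,0}$ reaches order $\kappa\Delta/\sqrt\epsilon$, and then stops growing.

The lower bounds also apply to expected costs. Truncating both budgets at $16$ times their worst-case means changes the output with probability at most $1/8$, and $\frac38\cdot4\epsilon>\epsilon$.

## 4 Related Work

**Federated bilevel optimization.** After FedNest, Huang et al. (2023) obtained linear speedup. Yang et al. (2023) combined it with $O(\epsilon^{-1})$ rounds. Li, Huang and Huang (2023) reduced the sample count by variance reduction, which needs smooth individual samples. All of these bound the outer gradient. Tracking $v^*$ with warm starts follows Arbel and Mairal (2022) and Dagréou et al. (2022). Our update of $p^k$ is the Hessian-corrected estimator of Arjevani et al. (2020) and Tran and Cutkosky (2022), with a random point on the segment as in Zhang et al. (2020).

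**Weaker assumptions.** Dagréou et al. (2022) bound $\nabla_yf$ only on the graph of $y^*$, but uniformly in $x$. Ji and Liang (2023) avoid bounded gradients when $\Phi$ is convex or strongly convex. We know of no earlier characterization for nonconvex $\Phi$. In single-level optimization, Li, Qian et al. (2023) use stopping times to handle unbounded smoothness. Fazla et al. (2026) prove lower bounds under quadratically growing variance by forcing the algorithm to travel far from its start. Our extra coordinate $u_0$ in Appendix B plays the same role.

**Lower bounds.** For stochastic Hessian-vector oracles, Chen, Ji and Zhang (2026) prove $\Omega(\kappa^4\epsilon^{-2})$ in our convention for $\epsilon$. They record $\tilde O(\kappa^9\epsilon^{-2})$ as the best upper bound for Lipschitz $f$. Gu et al. (2026) and Pan and Yang (2026) treat gradient-only oracles. We borrow from the former an inner variable equal to a multiple of $\kappa x$, and from the latter a bounded coupling to a scalar inner variable. Hidden directions and Bernoulli masking come from Carmon et al. (2020) and Arjevani et al. (2023). Splitting a chain between two groups of clients comes from Arjevani and Shamir (2015).

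## 5 Conclusions

Federated bilevel problems remain solvable at polynomial cost without a Lipschitz outer objective. The optimal number of samples rises from order $\epsilon^{-2}$ to order $\epsilon^{-7/2}$ in general, and stays of order $\epsilon^{-2}$ for losses bounded below. Our round bounds leave a gap of $\sqrt\kappa$. The analysis assumes full participation, and we do not claim that its dependence on $\kappa$ is optimal for minimax problems.

# Appendix

Appendix A analyzes FedCert. Appendix B constructs the hard instances.

## A Proof for Federated Bilevel Optimization

Here $\lesssim$ hides absolute constants that do not depend on $M$. Put $\eta=\sqrt\epsilon/M$ and $\nu=\sigma^2/(nm\bar\tau)$. For $1\le G\le G_{\max}$, the parameters satisfy

$$\sqrt\nu\le\frac{\eta}{\kappa^2G},\qquad K\ge\frac{\kappa^3G\Delta}{\eta^2}\ge(\kappa G)^2,\qquad \frac{M\Delta}\epsilon\le\alpha K\le\frac{2M\Delta}\epsilon.\tag{5}$$

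If iteration $k$ passes the test, Cauchy–Schwarz gives $\|x^{k+1}\|\le\alpha K\sqrt\epsilon/4\le D$. So gradients are sampled only where $\|z\|\le3\kappa D$. Their variance there is at most $\sigma^2G^2$, provided $\beta=0$ or $G=G_{\max}$. Until Section A.3 we use nothing else about $G$.

For $\|v\|\le2\kappa G$, independence then bounds the variances of $\widehat P_n$, $\widehat Q_n$, $\widehat H_n$ and $\widehat J_n$ by, respectively,

$$\nu G^2,\qquad10\nu\kappa^2G^2,\qquad\nu\|u\|^2,\qquad2\nu\|z'-z\|^2.\tag{6}$$

### Proof of Lemma 2.1

Let $B=\nabla^2_{xy}g\,[\nabla_y^2g]^{-1}$ at $z^*(x)$, so that $\|B\|\le\kappa$. Implicit differentiation shows that $y^*$ is $\kappa$-Lipschitz and that, for every $v$,

$$\nabla\Phi(x)=Q_x(z^*(x),v)-B\,Q_y(z^*(x),v).$$

Hence

$$\|\nabla\Phi(x)-q_x\|\le\kappa\|q_y\|+2\kappa\|q-Q(z^*(x),v)\|.$$

Since $Q(\cdot,v)$ is $(1+\|v\|)$-Lipschitz, (2) follows. For (3), apply the last display at $x'$ with $v=v^*(x)$ and $q=Q(z^*(x),v)=(\nabla\Phi(x),0)$, and use that $z^*$ is $2\kappa$-Lipschitz. ∎

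### A.1 Error of the Inner Optimizer

**Lemma A.1.** Let $\phi$ be $1$-smooth and $1/\kappa$-strongly convex, with minimizer $u^*$. Let $\widehat\nabla(u)$ be unbiased for $\nabla\phi(u)$ with variance at most $\varrho\|u-u_0\|^2$.

1. If $\varrho N^3\le1$, then $\mathbb E\|\bar u_N-u^*\|^2\le\frac14\|u_0-u^*\|^2$.
2. If $\phi$ is quadratic and $\varrho\kappa^2N^3\le1$, then $\mathbb E\|\nabla\phi(\bar u_N)\|^2\le\frac14\|\nabla\phi(u_0)\|^2$.

*Proof.* Put $a_t=t/4$, $b_t=t(t+1)/8$ and $r=\|u_0-u^*\|$, and assume $\phi(u^*)=0$. Condition on the past. Let $h=\nabla\phi(u_t)$, and let $s^2$ be the variance of $\widehat\nabla(u_t)$.

We have $\bar u_t=u_t-(a_t^2/b_t)\widehat\nabla(u_t)$ and $a_t^2/b_t\le\frac12$. Smoothness, convexity and the update of $w_t$ give, in that order,

$$\begin{aligned}
b_t\,\mathbb E\phi(\bar u_t)&\le b_t\phi(u_t)-a_t^2\|h\|^2+\tfrac14a_t^2(\|h\|^2+s^2),\\
b_t\phi(u_t)&\le b_{t-1}\phi(\bar u_{t-1})+a_t\langle h,w_{t-1}-u^*\rangle,\\
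\tfrac12\mathbb E\|w_t-u^*\|^2&=\tfrac12\|w_{t-1}-u^*\|^2-a_t\langle h,w_{t-1}-u^*\rangle+\tfrac12a_t^2(\|h\|^2+s^2).
\end{aligned}$$

Therefore $E_t=\mathbb E[b_t\phi(\bar u_t)+\frac12\|w_t-u^*\|^2]$ satisfies $E_t\le E_{t-1}+a_t^2\varrho\,\mathbb E\|u_t-u_0\|^2$.

Suppose $E_j\le r^2$ for all $j<t$. The point $u_t$ is a fixed convex combination of $w_0,\dots,w_{t-1}$, so $\mathbb E\|u_t-u_0\|^2\le(1+\sqrt2)^2r^2\le6r^2$. The same bound holds at earlier steps. Hence $E_t\le r^2/2+6\varrho N^3r^2/16\le r^2$. By induction and strong convexity, $\mathbb E\|\bar u_N-u^*\|^2\le2\kappa r^2/b_N\le r^2/4$.

For part 2, let $H=\nabla^2\phi$. The affine map $u\mapsto\tilde u=\nabla\phi(u)$ turns the iterates into those of Solve for $\frac12\tilde u^\top H\tilde u$, with estimator $H\widehat\nabla$. This estimator has variance at most $\varrho\kappa^2\|\tilde u-\tilde u_0\|^2$, so part 1 applies. ∎

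All calls in FedCert have $\varrho\le2N\nu$. By (5), $\varrho\kappa^2N^3\lesssim\eta^2$, so both parts apply when $M$ is large.

Define the errors

$$e_y^k=\|y^k-y^*(x^k)\|,\qquad e_p^k=p^k-\nabla_yg(z^k),\qquad e_q^k=q^k-Q(z^k,v^k).$$

A *stopping sequence* is a sequence of indicators $1=I_0\ge I_1\ge\cdots$ such that $I_k=0$ unless iteration $k$ is reached, and $I_{k+1}$ is determined once $q^k$ has been drawn. For such a sequence, put

$$\|a\|_I^2=\frac1K\sum_{k<K}\mathbb E\big[I_k\|a^k\|^2\big].$$

Let $X$ and $Z$ be these norms of the sequences $x^k-x^{k-1}$ and $z^k-z^{k-1}$, with zero terms at $k=0$. All norms below are finite because the iterates are bounded.

**Lemma A.2.** For every stopping sequence,

$$\kappa\|e_q\|_I\le4\eta,\qquad\kappa^2G\,(\|e_y\|_I+Z)\lesssim\eta+\kappa^3GX.$$

*Proof.* The first bound follows from (5) and (6).

The call $\mathrm{Inner}(z^k,p^k)$ runs Solve on $g(x^k,\cdot)+\langle e_p^k,\cdot\rangle$. The minimizer of this function is within $\kappa\|e_p^k\|$ of $y^*(x^k)$, and $\Pi$ fixes $y^*(x^k)$. By Lemma A.1, the conditional root mean square of $\|y^{k+1}-y^*(x^k)\|$ is at most

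$$\tfrac12e_y^k+\tfrac32\kappa\|e_p^k\|.\tag{7}$$

The same estimate applies in Step 1 of the algorithm. It gives

$$\big(\mathbb E(e_y^0)^2\big)^{1/2}\le2^{-K}\Delta+3\kappa G\sqrt\nu\le4\eta/\kappa.$$

Now (5), (7), Minkowski's inequality and $I_{k+1}\le I_k$ yield

$$\|e_y\|_I\le\frac{4\eta}{\kappa^2G}+\tfrac12\|e_y\|_I+\tfrac32\kappa\|e_p\|_I+\kappa X,\qquad Z\le X+\tfrac32\|e_y\|_I+\tfrac32\kappa\|e_p\|_I.\tag{8}$$

Next, $e_p^{k+1}$ equals $(1-\gamma)e_p^k$ plus a conditionally centered term of variance at most $2\nu\|z^{k+1}-z^k\|^2+\gamma^2\nu G^2$. Also $\mathbb E\|e_p^0\|^2\le\nu G^2/K\le\gamma\nu G^2$. Unrolling the recursion gives $\|e_p\|_I^2\le\gamma\nu G^2+2\nu Z^2/\gamma$. By (5),

$$\kappa\|e_p\|_I\le\frac\eta{\kappa^2G}+2\eta Z.$$

Substitute this into (8). Since $\eta\le1/M$, the terms in $\eta Z$ can be absorbed on the left. ∎

### A.2 Validity of the Test

**Lemma A.3.** Let $\mathcal A$ be the event that a trial returns a point. Then $\mathbb E[1_{\mathcal A}\|\nabla\Phi(\hat x)\|^2]\le\epsilon/4$.

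*Proof.* Put $e_x^k=q_x^k-\nabla\Phi(x^k)$. Since $\|v^k\|\le2\kappa G$, inequality (2) gives

$$\|e_x^k\|\le\kappa\|q_y^k\|+2\kappa\|e_q^k\|+6\kappa^2G\,e_y^k.\tag{9}$$

Let $I_k$ indicate that iteration $k$ is reached. Every step counted in $X$ has passed the test. So $X\le\alpha\sqrt\epsilon/4$, and $\kappa^3GX\le\eta$.

On $\mathcal A$, all $K$ tests are passed. By (9) and Lemma A.2,

$$\big(\mathbb E[1_{\mathcal A}\|\nabla\Phi(\hat x)\|^2]\big)^{1/2}\le\frac{\sqrt\epsilon}4+2\kappa\|e_q\|_I+6\kappa^2G\|e_y\|_I\le\frac{\sqrt\epsilon}4+C\eta\le\frac{\sqrt\epsilon}2.\qquad∎$$

### A.3 Descent of the Outer Objective

**Lemma A.4.** If $G$ is admissible, then $\mathbb P(\mathcal A)\ge15/16$.

*Proof.* Now let $I_k$ indicate that iteration $k$ is reached and that $x^0,\dots,x^k\in\mathcal X$. This is a stopping sequence. When $I_k=1$,

$$\|v^*(x^k)\|\le\kappa G,\qquad\|\nabla_yf(z^k)\|\le G+e_y^k.$$

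**Bounding the residual.** Put $e_v^k=\|Q_y(z^k,v^k)\|$. The quadratic given to Solve has gradient $-Q_y(z^k,\cdot)-(e_q^k)_y$. By Lemma A.1(2), the conditional root mean square of $\|Q_y(z^k,\tilde v)\|$ is at most $\frac12e_v^k+\frac32\|e_q^k\|$.

If $\tilde v$ is reset to zero, then $\|\nabla_y^2g(z^k)\tilde v\|>2G$. In that case

$$\|Q_y(z^k,\tilde v)\|\ge G-e_y^k,\qquad\|Q_y(z^k,0)\|\le G+e_y^k.$$

So a reset adds at most $2e_y^k$ to the residual. Moving from $z^k$ to $z^{k+1}$ adds at most $3\kappa G\|z^{k+1}-z^k\|$.

Initially, admissibility and (1) give $e_v^0\le\min\{G,2\Delta\}+e_y^0\le\sqrt{2G\Delta}+e_y^0$. Altogether,

$$\|e_v\|_I\le\frac{\sqrt{2G\Delta}+4\eta/\kappa}{\sqrt K}+\tfrac12\|e_v\|_I+\tfrac32\|e_q\|_I+2\|e_y\|_I+3\kappa GZ.$$

We have $\|q_y\|_I\le\|e_v\|_I+\|e_q\|_I$ and $X\le\alpha\|q_x\|_I$. Combining these bounds with (5), (9) and Lemma A.2 gives

$$\kappa\|q_y\|_I+\|e_x\|_I\lesssim\eta+\|q_x\|_I/M.\tag{10}$$

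**Bounding the steps.** When $I_k=1$, inequality (3) holds at $x^k$ with constant $8\kappa^3G$. For $M\ge16$ it follows that

$$\Phi(x^k-\alpha q_x^k)\le\Phi(x^k)-\tfrac\alpha4\|q_x^k\|^2+\tfrac\alpha2\|e_x^k\|^2.\tag{11}$$

This holds whether or not the step is then taken. Sum (11) over the initial segment on which $I_k=1$, and take expectations. We obtain $\|q_x\|_I^2\le4\Delta/(\alpha K)+2\|e_x\|_I^2$. With (5) and (10), for large $M$,

$$\|q_x\|_I^2\lesssim\epsilon/M,\qquad\kappa^2\|q_y\|_I^2+\|e_x\|_I^2\lesssim\epsilon/M^2.$$

**Bounding the abort probability.** By Markov's inequality and (5), both of the following hold with probability at least $1-C/M$:

$$\sum_{k<K}I_k(\|q_x^k\|+\kappa\|q_y^k\|)^2\le\frac{K\epsilon}{16},\qquad\frac\alpha2\sum_{k<K}I_k\|e_x^k\|^2\le\Delta.$$

On this event, suppose $I_k=1$. The first inequality shows that test $k$ is passed, so $\|x^{k+1}\|\le D$. The second, with (11), gives $\Phi(x^{k+1})\le\Phi(0)+\Delta$. Thus $x^{k+1}\in\mathcal X$. By induction, every test is passed. ∎

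### A.4 Proof of Theorem 3.1 and Its Corollaries

A trial takes $O(K(n+N))$ rounds, which is (4). Trials are independent, so Lemma A.3 gives

$$\mathbb E\|\nabla\Phi(\hat x)\|^2\le\tfrac\epsilon4\,\mathbb E[\text{number of trials}].\tag{12}$$

By Lemma A.4, the expected number of trials is at most $16/15$. In the capped version, returning $0$ adds at most $\epsilon/2$, because $\|\nabla\Phi(0)\|\le4\kappa\Delta$. This proves Theorem 3.1. Corollary 3.1 is the case $G=G_{\max}$.

For Corollary 3.2(1), smoothness gives $\|\nabla f\|^2\le2(f-\inf f)$. At $z^*(x)$ with $x\in\mathcal X$, the right side is at most $4\Delta$. Part 2 is immediate. In part 3, $\nabla_yf(z^*(x))=0$.

For Corollary 3.3, Lemma A.3 does not need admissibility when $\beta=0$, so (12) still holds. At most $\lceil\log_2G_*\rceil$ trials use an inadmissible $G$, and their cost bounds grow geometrically. Each later trial aborts with probability at most $1/16$, while (4) grows by a factor of at most $8$ per trial. Summing proves both claims. ∎

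## B Proof of the Lower Bound

The instance first makes the algorithm descend a long shallow slope, along which $\nabla_yf$ grows to order $G$. At the bottom lies a chain of hidden directions, amplified by $G$. This chain is too sharply curved to be placed in $f$. We therefore split it into scales, and let the inner problem produce the fine ones.

Bounds on third derivatives below mean Lipschitz bounds on Hessians. Fix smooth nondecreasing functions on $\mathbb R$ as follows:

- $a=0$ on $(-\infty,1]$, and $a=1$ on $[2,\infty)$.
- $b=0$ on $(-\infty,\frac12]$, $b'\ge1$ on $[1,2]$, and $b=2$ on $[3,\infty)$.
- $\bar b=0$ on $(-\infty,\frac12]$, $\bar b'\le1$ everywhere, and $\bar b'=1$ on $[1,\infty)$.
- $\psi$ is odd, $\psi(t)=t$ on $[-1,1]$, $\psi'\le1$, and $\psi$ is constant on $[2,\infty)$.

Put $r_l=2^{3l/4}$. For a vector $s$, put $\omega(s)=\big(\sum_j(-1-s_j)_+^3\big)^{1/3}$.

### B.1 A Multiscale Chain

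**Lemma B.1.** For $T=2^J$ with $J\ge1$, there are nonnegative functions $h_{-1},h_0,\dots,h_J$ on $\mathbb R^T$, with sum $A$, such that:

1. $\|\nabla^kh_l\|\le C2^lr_l^{-k}$ for $0\le k\le3$.
2. Each $\partial_jA$ is nonnegative, and vanishes when $s_j\ge6r_J$. If $s_T\le r_J$ and $\omega(s)\le r_J$, then $\|\nabla A(s)\|\ge1$.
3. Suppose $|s_i|\le\frac12$ for all $i>j$. Zeroing the coordinates $i>j+1$ changes no $h_l(s)$. Zeroing the coordinates $i>j$ leaves $h_l(s)$ unchanged if $l\ge1$ or $l\equiv j\pmod2$.

*Proof.* We define $A_l$ on $\mathbb R^{2^l}$ recursively and take $A=A_J$. Let $A_0(s)=B_0(s)=6+3\psi(s/3)$ and $V_0=12$.

For $l\ge1$, split $s$ into halves $s',s''$, with last coordinates $s_{\rm mid},s_{\rm end}$. With $\pi=a(s_{\rm mid}/r_l)$, set

$$\begin{aligned}
A_l(s)&=(1-\pi)A_{l-1}(s')+\pi A_{l-1}(s'')+B_l(s),\\
B_l(s)&=\pi V_{l-1}+2^{11l/12}\big[b(s_{\rm mid}/r_l)+b(s_{\rm end}/r_l)+2-b(\omega(s)/r_l)\big],\\
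V_l&=2V_{l-1}+6\cdot2^{11l/12}.
\end{aligned}$$

By induction, $0\le A_l\le V_l\le C2^l$.

**Part 2.** The gradient of $A_l$ is a sum of entrywise nonnegative vectors. These are the two weighted gradients of $A_{l-1}$, the gradients of the three $b$-terms, and $(V_{l-1}+A_{l-1}(s'')-A_{l-1}(s'))\nabla\pi$. It therefore suffices to find one of them with norm at least $1$.

We show by induction that $\|\nabla A_l(s)\|\ge1$ whenever the last coordinate of $s$ and $\omega(s)$ are both at most $r_{l+1}$. For $l=0$ these conditions give $|s|<3$, where $A_0'=1$.

For $l\ge1$, note that $\|\nabla\omega\|_{3/2}=1$ wherever $\omega>0$, so $\|\nabla\omega\|\ge2^{-l/6}$. If one of $s_{\rm mid}$, $s_{\rm end}$, $\omega(s)$ lies in $[r_l,2r_l]$, its $b$-term has gradient norm at least $2^{11l/12}2^{-l/6}/r_l=1$.

Otherwise $s_{\rm end}$ and $\omega(s)$ are below $r_l$, because $r_{l+1}\le2r_l$. If $s_{\rm mid}<r_l$, then $\pi=0$ and the induction hypothesis applies to $s'$. If $s_{\rm mid}>2r_l$, then $\pi=1$ and it applies to $s''$. The vanishing of $\partial_jA$ for $s_j\ge6r_J$ is immediate from the definitions.

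**The decomposition.** Unroll the recursion. This writes $A$ as a sum over the nodes of a binary tree. A node of height $l$ contributes $B_l$ of its coordinates, multiplied by the factors $\pi$ or $1-\pi$ on its path from the root. For $l\ge1$, let $h_l$ collect the nodes of height $l$. Let $h_{-1}$ collect the odd leaves, and $h_0$ the even leaves.

**Part 1.** Put $w=(-1-s)_+/r_l$ and $\Sigma=\sum_jw_j^3$. Then $b(\omega/r_l)$ is a smooth function of $\Sigma$, constant for $\Sigma\ge27$. Where $\Sigma\le27$, we have $\|\nabla\Sigma\|\le27/r_l$. There the diagonal Hessian of $\Sigma$ has norm at most $18/r_l^2$, and it is $6/r_l^3$-Lipschitz. Hence $\|\nabla^kB_l\|\le C2^lr_l^{-k}$.

Now follow the contributions of height $l$ up the tree. At height $j>l$, two functions are combined with weights $1-\pi$ and $\pi$, where $\|\nabla^i\pi\|\le Cr_j^{-i}$. By the Leibniz rule, their common bound on $\max_{k\le3}r_l^k\sup\|\nabla^k\cdot\|$ grows by a factor of at most $1+Cr_l/r_j$. The product of these factors over $j>l$ is bounded. The same argument applies when the leaves of one parity are deleted.

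**Part 3.** Apart from the leaf terms $B_0(s_i)$, coordinate $i$ enters only through $a(s_i/r_l)$, $b(s_i/r_l)$ and $(-1-s_i)_+$. These vanish when $|s_i|\le\frac12$. The weight of leaf $i\ge2$ contains a factor $a(s_{i-1}/r_l)$, coming from the lowest common ancestor of leaves $i-1$ and $i$. So all leaves $i\ge j+2$ have weight zero. Only leaf $j+1$ can be affected, and the claim follows. ∎

### B.2 Hiding the Directions

Let $\theta_1,\dots,\theta_T$ be unit vectors in $\mathbb R^d$, and let $u\in(\mathbb R^d)^T$. Define

$$\bar A=A-2^{11J/12}\,\bar b(\omega/r_J).$$

Its partial derivatives are bounded and nonnegative, and $\partial_j\bar A=0$ for $s_j\ge6r_J$. We can therefore choose $L\ge r_J$, independent of $d$, such that $\langle\nabla\bar A(s),s\rangle\le L/4$ for all $s$. Put

$$\rho(u)=L\psi(\|u\|/L)\frac u{\|u\|},\qquad s_j(u)=\langle\theta_j,\rho(u)_j\rangle,\qquad H_l=h_l\circ s,$$

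$$W(u)=2^{11J/12}\,\bar b\big(\omega(s(u))/r_J\big)+L\,\bar b(\|u\|/L)\ \ge0.$$

The map $\rho$ is the identity for $\|u\|\le L$. It satisfies $\|\rho\|\le2L$ and $\|\nabla^k\rho\|\le CL^{1-k}$. Also $\|\nabla\omega\|\le1$ and $\|\nabla^2\omega\|\le C/\omega$. The chain rule gives

$$\|\nabla^kH_l\|\le C2^lr_l^{-k}\quad(k\le3),\qquad\|\nabla W\|\le CT^{1/4},\qquad\|\nabla^2W\|\le CT^{-1/2}.\tag{13}$$

**Lemma B.2.** The function $F=W-\sum_lH_l$ satisfies $\|\nabla F(u)\|\ge\frac12$ whenever $s_T(u)\le1$.

*Proof.* Write $\nabla F=-h+\vartheta u/\|u\|$, where $h=\nabla(\bar A\circ s)$ and $\vartheta=\bar b'(\|u\|/L)\in[0,1]$. For $\|u\|\ge L/2$,

$$\Big\langle h,\frac u{\|u\|}\Big\rangle=\frac{\psi'(\|u\|/L)}{L\psi(\|u\|/L)}\,\langle\nabla\bar A(s),s\rangle\le\frac12.$$

If $\|u\|\ge L$, then $\vartheta=1$, and the radial derivative of $F$ is at least $\frac12$.

If $\|u\|\le L$, then $\|h\|=\|\nabla\bar A(s)\|\ge1$. This follows from Lemma B.1(2) when $\omega\le r_J$, and from the $\bar b$-term of $\bar A$ otherwise. Since $\vartheta=0$ for $\|u\|\le L/2$, we get $\|\nabla F\|^2\ge1-\vartheta+\vartheta^2\ge\frac34$. ∎

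### B.3 The Bilevel Instance

Let $c_0$ be a small absolute constant. The constants $C$ below do not depend on it. Set

$$\delta=\frac{32\sqrt\epsilon}{c_0^2},\qquad\lambda=\frac\delta{\kappa^2G},\qquad\ell=\frac{\kappa\Delta}\delta,\qquad\chi=\frac{c_0\kappa\lambda^2}2.$$

For $c\le c_0^2/32$, the hypotheses of Theorem 3.2 give $\delta^2\Delta\le1$ and $\max\{G,\Delta\}\le\ell$.

Let $T=2^J$ and $2^{l_0}$ be the largest powers of two not exceeding $\kappa^3G\Delta/\delta^2$ and $(\kappa G)^2$, respectively. Then

$$1\le l_0\le J,\qquad G\chi T\le\Delta,\qquad\kappa\lambda2^{l/2}\le\delta\le1\quad(l\le l_0).\tag{14}$$

The variables are $x=(x_0,\bar x)$ and $y=(u_0,u,t)$. Here $x_0,u_0$ are scalars, $\bar x,u\in(\mathbb R^d)^T$, and $t=(t_{-1},\dots,t_{l_0})$.

**Inner objectives.** Split the clients into groups $\mathcal S_{-1}$ and $\mathcal S_0$, each of size at least $m/3$. For $l\in\{-1,0\}$, let $w_{il}=m/|\mathcal S_l|$ if $i\in\mathcal S_l$, and $w_{il}=0$ otherwise. For $l\ge1$, let $w_{il}=1$. Define

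$$\Gamma_l(u,t)=2^l\psi(t_l/r_l)H_l(u)+\tfrac{c_0}4\kappa\lambda2^{l/2}H_l(u)^2,$$

$$g_i(x,y)=\frac{\|y\|^2}\kappa-\frac12\langle x,(u_0,u)\rangle+c_0\lambda^3\sum_{l=-1}^{l_0}w_{il}\,\Gamma_l(u/\lambda,t/\lambda).$$

By (13) and (14), $\|\nabla^k\Gamma_l\|\le C4^lr_l^{-k}$. This equals $C2^{l/2}$ for $k=2$ and $C2^{-l/4}$ for $k=3$. The last term of $g_i$ therefore has Hessian norm at most $Cc_0\lambda\kappa G\le1/\kappa$, and third derivative at most $Cc_0\le1$. Since $\kappa\ge6$, each $g_i$ satisfies Assumption A.

On the region where all $|t_l|<\lambda r_l$, the average inner objective is

$$g=\frac{u_0^2+\|u\|^2}\kappa-\frac12\langle x,(u_0,u)\rangle+\frac1\kappa\sum_{l\le l_0}\big(t_l+\chi2^{l/4}H_l(u/\lambda)\big)^2.$$

This expression is stationary at

$$(u_0^*,u^*)=\kappa x/4,\qquad t_l^*=-\chi2^{l/4}H_l(u^*/\lambda).\tag{15}$$

That point lies in the region, because $|t_l^*|\le Cc_0(\kappa\lambda2^{l/2})\lambda r_l$. By strong convexity, it is $y^*(x)$. Moreover,

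$$\|y^*(0)\|\le C\chi(\kappa G)^{5/2}\le Cc_0\delta^2\sqrt{G/\kappa}\le\Delta.$$

**Outer objectives.** Let $\bar t=\sum_{l\le l_0}2^{-l/4}t_l$, a linear form of norm at most $3$. Let $H_>=\sum_{l>l_0}H_l$. Every client has the same outer function

$$f=c_0\Big[\Delta\,\bar b(3-u_0/\ell)+a(u_0/\ell)\Big(G^2\psi(\bar t/G)-G\chi H_>(u/\lambda)\Big)+G\chi W(u/\lambda)\Big].$$

By (13), the functions $G\chi H_>(u/\lambda)$ and $G\chi W(u/\lambda)$ have Hessians of norm at most $CG\kappa2^{-l_0/2}\le C$. Their gradients have norm at most

$$CG\kappa\lambda T^{1/4}\le C(\delta^2G\Delta/\kappa)^{1/4}\le CG.$$

So the factor multiplying $a(u_0/\ell)$ has size at most $C(G^2+\Delta)$, gradient at most $CG$, and Hessian at most $C$. Each derivative in $u_0$ brings a factor $1/\ell$, and $G,\Delta\le\ell$. For small $c_0$, it follows that $f$ is $G$-Lipschitz and $1$-smooth.

We also have $\|\nabla f(0)\|=c_0\Delta/\ell\le\Delta$ and $f\ge-Cc_0(G^2+\Delta)$.

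**The function $\Phi$.** At the point (15), $|\bar t|\le C\chi2^{l_0}\le1\le G$, so $\psi$ acts as the identity. With $(u_0,u)=\kappa x/4$,

$$\Phi(x)=c_0\Delta\,\bar b(3-u_0/\ell)+c_0G\chi\Big(W-a(u_0/\ell)\sum_{l=-1}^JH_l\Big)(u/\lambda).$$

Thus $\Phi(0)\le3c_0\Delta$, and $\Phi\ge-Cc_0\Delta$ by (14). This completes the verification of (1). If $G\le\sqrt\Delta$, it also gives $f\ge\Phi(0)-\Delta$.

If $u_0\le2\ell$, both terms of $\Phi$ are nonincreasing in $u_0$, and the first gives

$$|\partial_{x_0}\Phi|\ge\frac{c_0\kappa\Delta}{4\ell}=\frac{c_0\delta}4\ge2\sqrt\epsilon.$$

If $u_0\ge2\ell$ and $s_T(u/\lambda)\le1$, Lemma B.2 gives

$$\|\nabla_{\bar x}\Phi\|\ge\frac{c_0G\chi\kappa}{8\lambda}=\frac{c_0^2\delta}{16}=2\sqrt\epsilon.$$

In summary,

$$s_T\big(\kappa\bar x/(4\lambda)\big)\le1\quad\Longrightarrow\quad\|\nabla\Phi(x)\|^2\ge4\epsilon.\tag{16}$$

**Samples.** The outer oracle is exact. Let $\varpi=\lambda^2/\sigma^2$ and $\zeta\sim\mathrm{Bernoulli}(\varpi)$. Obtain $g_i(\cdot;\zeta)$ by multiplying the terms $l=-1,0$ of $g_i$ by $\zeta/\varpi$. These terms have gradient and Hessian of norm at most $Cc_0\lambda$. So the samples are unbiased, with variances at most $(Cc_0\lambda)^2/\varpi\le\sigma^2$.

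### B.4 Proof of Theorem 3.2

We have $T>\kappa^3G\Delta/(2\delta^2)$ and $1/\varpi=\sigma^2\kappa^4G^2/\delta^2$. For small $c$, the hypothesis therefore implies $R<T$ or $S\le T/(4\varpi)$.

Draw the $\theta_i$ independently and uniformly from the unit sphere. We compare the true run with a *censored run* that uses the same internal randomness and the same Bernoulli variables. In the censored run, each draw has a level $j$ and is answered with some of the $\theta_i$ replaced by zero.

- **Case $S\le T/(4\varpi)$.** Order the draws by round, then by client, then by time. The level $j$ of a draw is the number of earlier draws with $\zeta=1$. Answer it with $\theta_i=0$ for $i>j+\zeta$. By Markov's inequality, fewer than $T$ successes occur with probability at least $3/4$.
- **Case $R<T$.** A draw in round $r$ by a client in $\mathcal S_l$ has the level $j\in\{r-1,r\}$ with $j\equiv l\pmod2$. Answer it with $\theta_i=0$ for $i>j$.

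Fix the internal randomness and the Bernoulli sequence. In either censored run, the points of a level-$j$ draw are functions of $\theta_1,\dots,\theta_j$ alone. The output does not depend on $\theta_T$, provided in the first case that there are fewer than $T$ successes.

For any $u$ independent of $\theta_i$, Chebyshev's inequality gives

$$\mathbb P\big(|s_i(u/\lambda)|\ge\tfrac12\big)\le16L^2/d.$$

The quantities $L,T,R,S,m$ do not depend on $d$. For large $d$, a union bound therefore shows that both of the following hold, except with probability at most $1/4$:

- At every point of every level-$j$ draw, $|s_i|<\frac12$ for all $i>j$.
- At the output, $|s_T|<\frac12$, subject to the proviso above.

On this event, Lemma B.1(3) shows that the true and censored sample functions agree in a neighborhood of every queried point. In the first case, a draw with $\zeta=0$ contains neither $H_{-1}$ nor $H_0$, and a draw with $\zeta=1$ retains $\theta_{j+1}$. In the second case, the client holds only the leaves with the parity of $j$. The function $W$ is unaffected in both cases.

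By induction over the draws, the two runs coincide. By (16), $\|\nabla\Phi(\hat x)\|^2\ge4\epsilon$ with probability at least $1/2$. Averaging over $\theta_1,\dots,\theta_T$ yields a fixed instance with the same property. ∎
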